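\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}

\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\cN{\mathcal{N}}
\def\cC{\mathcal{C}}
\def\cR{\mathcal{R}}
\def\cX{\mathcal{X}}
\def\cG{\mathcal{G}}
\def\cE{\mathcal{E}}
\def\eps{\varepsilon}
\def\errI{\boldsymbol{\alpha}}
\def\errII{\boldsymbol{\beta}}
\newcommand{\rem}{\medskip\noindent\textbf{Remark:} }
\newcommand{\finproof}{\hfill$\Box$}

\title{Exact separation radii and sharp adaptation for signal detection under weak noise assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study signal detection in a sequence model whose noise variables are standardized, satisfy a moment bound, and are otherwise arbitrary and arbitrarily dependent. For ellipsoids and bounded fourth moments, Marteau and Sapatinas bounded the minimax separation radius from above and from below. We compute this radius exactly. The formula holds at every noise level, for every operator and ellipsoid, every significance level and, once the fourth moment bound is at least $2$, every prescribed power above $1/2$. It extends to moments of any order $p>2$, to noise with finite variance only, and to Gaussian noise with unknown correlations. We also give a necessary and sufficient condition for the detectability of any compact symmetric set of signals. Finally, we solve the problem of adaptation to Sobolev smoothness in well-posed and mildly ill-posed problems. Its price is a factor $(\ln\eps^{-1})^{1/p}$ on the noise level $\eps$, and we find the sharp constant.
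\end{abstract}

\section{Introduction}

Suppose that one observes the sequence model (SM)
\begin{equation}\label{eq:SM}
y_k=b_k\theta_k+\eps\,\xi_k,\qquad k\in\cN,
\end{equation}
with $\cN=\mathbb N$ or $\cN=\{1,\dots,n\}$. The numbers $b_k>0$ and the noise level $\eps>0$ are known, and the signal $\theta\in l^2(\cN)$ is not. Fix $p>2$ and $\cC\in\,]1,+\infty]$, and let $\cX$ be the class of real random variables $X$ such that
$$
\E[X]=0,\qquad \E[X^2]=1,\qquad \E|X|^p\le\cC .
$$
All that is known about the noise is that it belongs to
\begin{equation}\label{eq:Xi}
\Xi=\{\xi:\ \xi_k\in\cX\ \text{ for all }k\in\cN\}.
\end{equation}
The case $p=4$ is the class of Marteau and Sapatinas \cite{MS}. When $\cC=+\infty$, no moment beyond the variance is required.

Observations of the form (\ref{eq:SM}) appear when a linear inverse problem is written in the singular basis of its operator, the $b_k$ being the singular values (see, e.g., \cite{Cavalier}). This basis need not decorrelate the errors, and the errors need not be Gaussian. The class $\Xi$ allows for both features.

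For independent Gaussian noise, minimax detection is well understood. We refer to \cite{Ermakov}, \cite{IS}, \cite{ISS} for sharp asymptotics, to \cite{Baraud}, \cite{LLM} for non-asymptotic rates, to \cite{Kim} for their dependence on the two error probabilities, and to \cite{Spokoiny}, \cite{ISS}, \cite{SJ} for adaptation. Rates for sparse signals in correlated Gaussian noise are obtained in \cite{KG}, \cite{WYT}. For the class $\Xi$, the best result known to us is Theorem 4.1 of \cite{MS}. It states that, for $p=4$, the minimax separation radius $\tilde r_\eps$ over the ellipsoid with semi-axes $a_k^{-1}$, at error probabilities $\alpha$ and $\beta$, satisfies
\begin{equation}\label{eq:MS}
\sup_{D\in\cN}\Big[\Big(c_-\,\eps^2\sum_{k=1}^Db_k^{-2}\Big)\wedge a_D^{-2}\Big]\le\tilde r_\eps^2\le\inf_{D\in\cN}\Big[c_+\,\eps^2\sum_{k=1}^Db_k^{-2}+a_D^{-2}\Big].
\end{equation}
Here $c_-=\frac14\ln(1+4(1-\alpha-\beta)^2)$ stays bounded, whereas $c_+$ is of order $\alpha^{-1/2}+\beta^{-1}$. The two sides are shown there to have the same order when $\alpha,\beta$ are fixed and the sequences $a,b$ vary at most geometrically. Adaptation is left as an open problem in Section 6 of \cite{MS}.

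Our main purpose is to replace (\ref{eq:MS}) by an equality. We prove in Theorem \ref{thm:main} that
$$
\tilde r_\eps^2=\max\Big\{\sum_k\theta_k^2:\ \sum_ka_k^2\theta_k^2\le1,\ \ \sup_k b_k|\theta_k|\le\tau\eps\Big\},
$$
where $\tau=\tau(\alpha,\beta,p,\cC)$ is explicit and the maximum has a closed form. No regularity of $a$ or $b$ is needed. The method decides the detectability of every compact symmetric set of signals (Theorem \ref{thm:general}), and it gives the adaptive separation radius with its sharp constant (Theorem \ref{thm:adapt}).

In what follows, $\|\cdot\|$ is the $l^2$ norm, $x\wedge y=\min(x,y)$, $x\vee y=\max(x,y)$ and $x_+=x\vee0$. The law of $y$ is $\Pr_{\theta,\xi}$, and $Z$ is a standard Gaussian variable. We use the normalized quantities
$$
z_k=y_k/\eps,\qquad \mu_k=\mu_k(\theta)=b_k\theta_k/\eps,\qquad\text{so that}\quad z=\mu+\xi .
$$

\section{Minimax Signal Detection}

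We adopt the framework of \cite{MS}. Let $a=(a_k)_{k\in\cN}$ be positive and non-decreasing. We assume that $a_k\to+\infty$ if $\cN=\mathbb N$, and we put $a_{n+1}=+\infty$ if $\cN=\{1,\dots,n\}$. For $r>0$, set
$$
\cE_a=\Big\{\theta:\ \sum_{k\in\cN}a_k^2\theta_k^2\le1\Big\},\qquad \Theta_a(r)=\{\theta\in\cE_a:\ \|\theta\|\ge r\}.
$$
We wish to decide between $H_0:\theta=0$ and $H_1:\theta\in\Theta$, mainly for $\Theta=\Theta_a(r)$. A test is a measurable map $\Psi=\Psi(y)\in\{0,1\}$, the value $1$ meaning rejection of $H_0$. Randomized tests are treated separately in Proposition \ref{prop:rand}. The type I and type II error probabilities are
$$
\errI(\Psi)=\sup_{\xi\in\Xi}\Pr_{0,\xi}(\Psi=1),\qquad
\errII(\Psi,\Theta)=\sup_{\theta\in\Theta,\ \xi\in\Xi}\Pr_{\theta,\xi}(\Psi=0),
$$
with $\errII(\Psi,\emptyset)=0$. We call $\Psi$ an $\alpha$-level test if $\errI(\Psi)\le\alpha$.

\begin{definition}
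For $\alpha,\beta\in\,]0,1[$, the minimax separation radius over $\cE_a$ is
$$
\tilde r_\eps=\inf\{r>0:\ \errII(\Psi,\Theta_a(r))\le\beta\ \text{ for some $\alpha$-level test }\Psi\}.
$$
\end{definition}

The noise class will enter through two scalar functions. For $u\in\,]0,1[$, let
$$
F_u(v)=u\,v^{p/2}+(1-u)\Big(\frac{1-uv}{1-u}\Big)^{p/2},\qquad 0\le v\le 1/u .
$$
This function is convex, with minimum $F_u(1)=1$. Define the positive numbers $q_u$ and $\kappa_u$ by
\begin{equation}\label{eq:qk}
q_u^2=\max\{v\in[1,1/u]:\ F_u(v)\le\cC\},\qquad \kappa_u^2=q_u^2\wedge\frac{1-u}{u},
\end{equation}
and put $q_1=1$, $\kappa_1=0$. Finally, set
\begin{equation}\label{eq:tau}
\tau=q_\alpha+\kappa_\beta,\qquad \beta_0=\tfrac12\wedge\big(1-\cC^{-2/(p-2)}\big).
\end{equation}
For $p=4$, we have $F_u(v)=1+\frac{u}{1-u}(v-1)^2$, hence
\begin{equation}\label{eq:p4}
q_u^2=\frac1u\wedge\Big(1+\sqrt{\frac{(\cC-1)(1-u)}{u}}\Big),
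\end{equation}
and $\beta_0=1/2$ as soon as $\cC\ge2$. This includes every class $\Xi$ with $p=4$ that contains Gaussian noise.

\begin{lemma}\label{lem:scalar}
Let $u\in\,]0,1]$.
\begin{itemize}
\item[(i)] If $X\in\cX$ and $\Pr(A)\ge u$, then $\E[X^2\,|\,A]\le q_u^2$ and $|\E[X\,|\,A]|\le\kappa_u$.
\item[(ii)] If $u\le\beta_0$ and $|d|\le\kappa_u$, there is a variable $X_d\in\cX$, defined on $[0,1]$ with the Lebesgue measure, which equals $d$ on $[0,u]$.
\item[(iii)] The maps $x\mapsto q_{1/x}^2$ and $x\mapsto\kappa_{1/x}$ are continuous, concave, increasing and unbounded on $[1,+\infty[$.
\end{itemize}
\end{lemma}

\noindent
These are inequalities of the classical Chebyshev--Cantelli type (see \cite{Zelen} for fourth moments). A proof is included in Section \ref{s:scalar}.

\section{Control of the Upper and Lower Bounds}

\subsection{Convex tests and control of the upper bound}

For a bandwidth $D\in\cN\cup\{0\}$, let
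$$
w_k=1-\frac{a_k^2}{a_{D+1}^2},\qquad V_D=\sum_{k=1}^Dw_kb_k^{-2},\qquad \|x\|_D^2=\frac1{V_D}\sum_{k=1}^Dw_kb_k^{-2}x_k^2 .
$$
Thus $\|x\|_D^2$ is a convex combination of the $x_k^2$. Tapering by the factors $w_k$ is familiar from the Gaussian theory \cite{Ermakov}. Consider the test
\begin{equation}\label{eq:test}
\Psi_{\alpha,D}=\mathbf 1_{\{\|z\|_D>q_\alpha\}},
\end{equation}
with $\Psi_{\alpha,D}=0$ if $V_D=0$.

\begin{proposition}\label{prop:upper}
Let $\alpha,\beta\in\,]0,1[$ and $\eps>0$. Then $\Psi_{\alpha,D}$ is an $\alpha$-level test, and $\errII(\Psi_{\alpha,D},\Theta_a(r))\le\beta$ whenever
$$
r^2>a_{D+1}^{-2}+\tau^2\eps^2V_D .
$$
\end{proposition}

\noindent
The proof is given in Section \ref{s:upper}.

Alternatives other than a single ellipsoid call for a larger family of tests. Let $\cG$ be the set of even convex functions $g:\mathbb R\to[0,+\infty[$ such that $\E[g(X)]\le1$ for all $X\in\cX$. Given finitely many indices $k_j\in\cN$, functions $g_j\in\cG$ and weights $\lambda_j\ge0$ with sum one, set
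\begin{equation}\label{eq:G}
G(x)=\sum_j\lambda_j\,g_j(x_{k_j}),\qquad \Psi_{\alpha,G}=\mathbf 1_{\{G(z)>1/\alpha\}} .
\end{equation}
In the terminology of \cite{VW}, $G(z)$ is an average of e-values. The set $\cG$ contains $x\mapsto x^2$. If $\cC<+\infty$, it also contains, for each $c\in[0,1]$, the function
\begin{equation}\label{eq:gc}
g^{(c)}(x)=\frac{B_c(x^2\vee c)}{\cC-1+B_c(1)},\qquad B_c(v)=v^{p/2}-c^{p/2}-\frac p2\,c^{p/2-1}(v-c).
\end{equation}
Indeed, $B_c$ is convex and non-negative with $B_c(c)=0$. Hence $g^{(c)}$ is convex, and $\E[B_c(X^2\vee c)]\le\E[B_c(X^2)]=\E|X|^p-1+B_c(1)$.

The power of these tests is governed by the soft-thresholded signal
\begin{equation}\label{eq:U}
U(\theta)=(U_k)_{k\in\cN},\qquad U_k=\big(|\mu_k(\theta)|-\kappa_\beta\big)_+ .
\end{equation}

\begin{proposition}\label{prop:convex}
Let $\alpha,\beta\in\,]0,1[$. Then $\Psi_{\alpha,G}$ is an $\alpha$-level test. If $G(U(\theta))>1/\alpha$ for all $\theta\in\Theta$, then $\errII(\Psi_{\alpha,G},\Theta)\le\beta$.
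\end{proposition}

\noindent
The proof is given in Section \ref{s:convex}.

\subsection{Control of the lower bound}

The lower bound of \cite{MS} uses the same Gaussian noise under both hypotheses. We use different noises, which share the task of hiding the signal. Under $H_1$, the noise cancels an amount $\kappa_\beta$ of every coordinate on an event of probability $\beta$. Under $H_0$, it imitates what remains on an event of probability $\alpha$. The next definition expresses that this imitation is compatible with the moment constraints.

\begin{definition}\label{def:masked}
A probability measure $\pi$ on $l^2(\cN)$ is $(\alpha,\beta)$-masked if, for every $k\in\cN$, there is $c_k\in[0,1]$ such that, with $U_k$ as in (\ref{eq:U}),
\begin{align}
\alpha\,\E_\pi[U_k^2\vee c_k]+(1-\alpha)\,c_k&=1,\label{eq:m1}\\
\alpha\,\E_\pi[(U_k^2\vee c_k)^{p/2}]+(1-\alpha)\,c_k^{p/2}&\le\cC.\label{eq:m2}
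\end{align}
\end{definition}

By the intermediate value theorem, (\ref{eq:m1}) has a solution $c_k\in[0,1]$ whenever $\alpha\E_\pi[U_k^2]\le1$. A set $\Theta$ is called symmetric if $-\Theta=\Theta$.

\begin{proposition}\label{prop:lower}
Let $\alpha\in\,]0,1[$ and $\beta\in\,]0,\beta_0]$. If a symmetric set $\Theta$ carries an $(\alpha,\beta)$-masked probability measure, then every test $\Psi$ satisfies
$$
\errI(\Psi)\ge\alpha\qquad\text{or}\qquad\errII(\Psi,\Theta)\ge\beta .
$$
\end{proposition}

\noindent
The proof is given in Section \ref{s:lower}.

\section{Minimax Separation Radius}

\subsection{The exact radius}

For $\delta>0$, define
\begin{equation}\label{eq:R}
\cR(\delta)=\inf_{D\in\cN\cup\{0\}}\Big[a_{D+1}^{-2}+\delta^2\sum_{k=1}^Db_k^{-2}\Big(1-\frac{a_k^2}{a_{D+1}^2}\Big)\Big].
\end{equation}

\begin{thm}\label{thm:main}
Let $\alpha\in\,]0,1[$ and $\beta\in\,]0,\beta_0[$, and let $\tau=q_\alpha+\kappa_\beta$. For every $\eps>0$,
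\begin{equation}\label{eq:main}
\tilde r_\eps^2=\cR(\tau\eps)=\max\big\{\|\theta\|^2:\ \theta\in\cE_a,\ \ b_k|\theta_k|\le\tau\eps\ \text{ for all }k\in\cN\big\}.
\end{equation}
If there is a largest $D\in\cN\cup\{0\}$ such that $\tau^2\eps^2\sum_{k=1}^Da_k^2b_k^{-2}\le1$, then it attains the infimum in (\ref{eq:R}), and the test $\Psi_{\alpha,D}$ is exactly minimax. The inequality $\tilde r_\eps^2\le\cR(\tau\eps)$ holds for all $\beta\in\,]0,1[$.
\end{thm}

\noindent
The proof is given in Section \ref{s:main}.

\rem For $p=4$, $\cC=3$ and $\alpha=\beta=0.05$, formula (\ref{eq:p4}) gives $\tau^2=4(1+\sqrt{38})\approx28.7$. The constants in (\ref{eq:MS}) are then $c_-\approx0.36$ and $c_+>1400$. For fixed $\cC<+\infty$ and small $\alpha,\beta$, the constant $\tau^2$ is of order $\alpha^{-1/2}+\beta^{-1/2}$. Thus neither $c_-$ nor $c_+$ has the right order in the error probabilities.

\rem For $\cC=+\infty$, we get $\tau=\sqrt{1/\alpha}+\sqrt{(1-\beta)/\beta}$. Fourth moments are therefore not needed for the rates of \cite{MS}.

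\rem The right-hand side of (\ref{eq:main}) equals $\sup_{\theta\in\cE_a}\sum_k\theta_k^2\wedge(\tau^2\eps^2b_k^{-2})$. This is the quantity that governs Gaussian estimation over $\cE_a$ through the hardest rectangular subproblem \cite{DLM}. It accounts for the agreement between testing and estimation rates noticed in \cite{MS}. Table \ref{tab:rates} gives the resulting asymptotics in the benchmark cases.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{2}
\begin{tabular}{|c|c|c|}
\hline
$\tilde r_\eps^2$ & $a_k=k^s$ & $a_k=e^{ks}$\\
\hline
$b_k=k^{-t}$, $t\ge0$ & $\dfrac{(2s+m)^{m/(2s+m)}}{m}\,(\tau\eps)^{4s/(2s+m)}$ & $\dfrac{\tau^2\eps^2}{m}\,(L/s)^m$\\
\hline
$b_k=e^{-kt}$, $t>0$ & $(t/L)^{2s}$ & of order $\eps^{2s/(s+t)}$\\
\hline
\end{tabular}
\caption{\textit{The squared radius as $\eps\to0$, with $s>0$, $m=2t+1$ and $L=\ln\eps^{-1}$. The first three entries are exact up to a factor $1+o(1)$.}}
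\label{tab:rates}
\end{table}

\subsection{General sets of alternatives}

Propositions \ref{prop:convex} and \ref{prop:lower} match for sets with no convexity or ordering of the coordinates. This covers, for instance, compact Besov bodies with a ball removed, bounded closed sets of sparse vectors, and finite unions of such sets.

\begin{thm}\label{thm:general}
Let $\Theta\subset l^2(\cN)$ be non-empty, compact and symmetric, and let $\alpha\in\,]0,1[$, $\beta\in\,]0,\beta_0]$ and $\eps>0$. The following statements are equivalent.
\begin{itemize}
\item[(a)] Some test $\Psi$ satisfies $\errI(\Psi)<\alpha$ and $\errII(\Psi,\Theta)<\beta$.
\item[(b)] No probability measure on $\Theta$ is $(\alpha,\beta)$-masked.
\item[(c)] Some function $G$ of the form (\ref{eq:G}) satisfies $\min_{\theta\in\Theta}G(U(\theta))>1/\alpha$.
\end{itemize}
\end{thm}

\noindent
The proof is given in Section \ref{s:general}. The idea that duality reduces tests valid under arbitrary dependence to weighted averages of e-values appears in \cite{VWW}, for the merging of p-values. Here the dependence is also adversarial under the alternative, which is what produces the soft thresholding in (c).

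\subsection{Randomized tests and Gaussian noise}

The proof of Proposition \ref{prop:lower} uses discrete noise and the fact that tests take the values $0$ and $1$. The next two results show that the form of (\ref{eq:main}) does not come from these features.

\begin{proposition}\label{prop:rand}
Let $\alpha+\beta<1$, let $\tilde r_{\eps,R}$ be the minimax separation radius when randomized tests are allowed, and set
$$
\tau_R=\max_{\alpha\le\lambda\le1-\beta}\big[q_{\alpha/\lambda}+\kappa_{\beta/(1-\lambda)}\big].
$$
Then $\tilde r_{\eps,R}^2\le\cR(\tau_R\,\eps)$. Equality holds if the maximum is attained at some $\lambda>\alpha$ with $\beta/(1-\lambda)<\beta_0$.
\end{proposition}

\begin{proposition}\label{prop:gauss}
Let $\alpha+\beta<1$, and let $\tilde r_{\eps,G}$ be the minimax separation radius when $\Xi$ is replaced by the class of all centred Gaussian sequences with unit variances. Define $\zeta,\tau_G>0$ by
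$$
\Pr(|Z|>\zeta)=\alpha,\qquad \Pr(|\tau_G+Z|\le\zeta)=\beta .
$$
Then $\tilde r_{\eps,G}^2\ge\cR(\tau_G\,\eps)$, with equality if $\alpha\le0.2$ and $\beta\le0.4$. This holds with or without randomization.
\end{proposition}

\noindent
The proofs are given in Sections \ref{s:rand} and \ref{s:gauss}.

\rem For $p=4$, $\cC=3$ and $\alpha=\beta=0.05$, Lemma \ref{lem:scalar}(iii) and the equality $\kappa_{0.1}=q_{0.1}$ show that $\lambda=1/2$ is optimal. Hence $\tau_R^2=4(1+\sqrt{18})\approx21.0$, while $\tau_G^2\approx13.0$.

\rem If $\Xi$ contains the Gaussian sequences, that is, if $\cC\ge\E|Z|^p$, then
\begin{equation}\label{eq:allbeta}
\cR(\tau_G\,\eps)\le\tilde r_\eps^2\le\cR(\tau\eps)
\end{equation}
whenever $\alpha+\beta<1$, including when $\beta\ge\beta_0$. Since $\cR(\delta)/\delta^2$ is non-increasing, these bounds differ by a factor bounded independently of $a$, $b$ and $\eps$.

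\section{Adaptation to the Smoothness of the Signal}

In this section, $\cC<+\infty$, $\cN=\mathbb N$ and $b_k=k^{-t}$ with $t\ge0$. We write $\cE_s$ for the ellipsoid with $a_k=k^s$. The smoothness $s$ is only known to lie in $[s_0,s_1]$, where $0<s_0<s_1$. Put
$$
m=2t+1,\quad L=\ln\eps^{-1},\quad \gamma_s=\frac2{2s+m},\quad R_s(\delta)=\frac{(2s+m)^{m/(2s+m)}}{m}\,\delta^{4s/(2s+m)} .
$$
By Table \ref{tab:rates}, the squared radius for known $s$ is $(1+o(1))R_s(\tau\eps)$. Given a continuous function $\rho:[s_0,s_1]\to\,]0,+\infty[$, we ask whether a single test can detect the union
$$
\Theta_\eps(\rho)=\bigcup_{s_0\le s\le s_1}\Big\{\theta\in\cE_s:\ \|\theta\|^2\ge R_s\big(\rho(s)L^{1/p}\eps\big)\Big\}.
$$
The answer depends on one integral. With $\ell=p/(p-2)$, define
$$
\psi_s(x)=\frac{m(2s+m)}{2s}\,x^m(1-x^{2s})_+,\qquad H(s)=\Big(\int_0^1\psi_s(x)^\ell\,\frac{dx}x\Big)^{p/2-1},
$$
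and
$$
I(\rho)=(\cC-1)\int_{s_0}^{s_1}\frac{\gamma_s^2\,H(s)}{\rho(s)^p}\,ds .
$$

\begin{thm}\label{thm:adapt}
Let $\alpha\in\,]0,1[$.
\begin{itemize}
\item[(i)] If $I(\rho)<\alpha$, there are $\alpha$-level tests $\Psi_\eps$ such that $\errII(\Psi_\eps,\Theta_\eps(\rho))\to0$ as $\eps\to0$.
\item[(ii)] If $I(\rho)>\alpha$, then, for all small enough $\eps$, every $\alpha$-level test $\Psi$ satisfies $\errII(\Psi,\Theta_\eps(\rho))\ge\beta_0$.
\end{itemize}
\end{thm}

\noindent
The proof, which constructs the tests explicitly, is given in Section \ref{s:adapt}.

\rem For $p=4$, one finds $\gamma_s^2H(s)=m/\{(s+m)(2s+m)\}$. Among constant functions $\rho$, the critical value is therefore
$$
\rho^\star=\Big(\frac{\cC-1}{\alpha}\,\ln\frac{(2s_1+m)(s_0+m)}{(s_1+m)(2s_0+m)}\Big)^{1/4}.
$$
In the model of \cite{MS}, not knowing $s$ thus replaces $\tau$ by $\rho^\star(\ln\eps^{-1})^{1/4}$, for every $\beta<\beta_0$. With independent Gaussian noise, the corresponding factor is only of order $(\ln\ln\eps^{-1})^{1/4}$ (see \cite{Spokoiny}, \cite{ISS}). For $p=4$, our adaptive statistic is a weighted sum of the $(z_k^2-1)_+^2$, although a quadratic statistic is exactly minimax for each fixed $s$.

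\section{Concluding Remarks}

Under arbitrary dependence, the minimax separation radius over an ellipsoid splits into a geometric function $\cR$ and a scalar $\tau$. The scalar carries all the information on the noise class and on the error probabilities. Some cases remain open. For $\beta\ge\beta_0$, we have the bounds (\ref{eq:allbeta}) but no equality. For randomized tests and for Gaussian noise, equality is proved only under the conditions of Propositions \ref{prop:rand} and \ref{prop:gauss}. Finally, Theorem \ref{thm:general} characterizes adaptation over any compact union of ellipsoidal alternatives, but we have evaluated this criterion only for polynomial sequences $a$ and $b$.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:scalar}}\label{s:scalar}

(i) The case $u=1$ is trivial, so let $u<1$. Intersecting $A$ with an independent event does not change the conditional law of $X$, so we may assume that $\Pr(A)=u$. Let $v=\E[X^2|A]$. Then $v\le1/u$ and $\E[X^2|A^c]=(1-uv)/(1-u)$. Jensen's inequality on $A$ and on $A^c$ gives $F_u(v)\le\E|X|^p\le\cC$. Hence $\E[X|A]^2\le v\le q_u^2$. Moreover,
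$$
u\,|\E[X|A]|=|\mathrm{Cov}(X,\mathbf 1_A)|\le\sqrt{u(1-u)} .
$$

(ii) Since $d^2\le(1-u)/u$, we may define $e>0$ by $e^2=(1-ud^2)/(1-u)\ge u/(1-u)$, and
$$
u|d|\le\sqrt{u(1-u)}\le(1-u)e .
$$
Let $X_d=d$ on $[0,u]$. By the last display, we can give $X_d$ the values $\pm e$ on $]u,1]$ in such proportions that $\E[X_d]=0$. Then $\E[X_d^2]=1$ and, by convexity,
$$
\E|X_d|^p=F_u(d^2)\le F_u(0)\vee F_u(q_u^2)\le\cC .
$$
We have used that $F_u(0)=(1-u)^{1-p/2}\le\cC$ for $u\le\beta_0$.

(iii) For $x>1$, the number $q_{1/x}^2$ is the largest $v\in[0,x]$ such that
$$
v^{p/2}+(x-1)\Big(\frac{x-v}{x-1}\Big)^{p/2}\le\cC x .
$$
The left-hand side is jointly convex in $(x,v)$, its second term being the perspective of a convex function. So $x\mapsto q_{1/x}^2$ is the upper boundary of a convex set. It is therefore concave and continuous on $]1,+\infty[$. It is continuous at $1$ because $1\le q_{1/x}^2\le x$. It tends to infinity because $F_u(v)\to1<\cC$ as $u\to0$, for each fixed $v$. Being concave, it is then increasing. All these properties pass to $\kappa_{1/x}=q_{1/x}\wedge\sqrt{x-1}$. \finproof

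\subsection{Proof of Proposition \ref{prop:upper}}\label{s:upper}

We have $1=w_k+a_k^2/a_{D+1}^2$ for $k\le D$, and $1\le a_k^2/a_{D+1}^2$ for $k>D$. Hence
\begin{equation}\label{eq:key}
\|\theta\|^2\le a_{D+1}^{-2}+\sum_{k=1}^Dw_k\theta_k^2\qquad\text{for all }\theta\in\cE_a .
\end{equation}
If $V_D=0$, this shows that $\Theta_a(r)$ is empty, and there is nothing to prove. Let $V_D>0$. The sum in (\ref{eq:key}) equals $\eps^2V_D\|\mu\|_D^2$, so that, for every $\tau'>0$,
\begin{equation}\label{eq:key2}
\theta\in\cE_a,\quad\|\theta\|^2>a_{D+1}^{-2}+(\tau'\eps)^2V_D\quad\Longrightarrow\quad\|\mu\|_D>\tau' .
\end{equation}

\noindent\underline{Type I error:} Suppose that $A=\{\|\xi\|_D>q_\alpha\}$ has probability at least $\alpha$. Lemma \ref{lem:scalar}(i), applied to each $\xi_k$, gives $\E[\|\xi\|_D^2\,|\,A]\le q_\alpha^2$. This contradicts the definition of $A$.

\medskip\noindent\underline{Type II error:} Let $\theta\in\Theta_a(r)$, and suppose that $A=\{\|\mu+\xi\|_D\le q_\alpha\}$ has probability at least $\beta$. Put $d_k=\E[\xi_k|A]$. By Lemma \ref{lem:scalar}(i), $\|d\|_D\le\kappa_\beta$. By Jensen's inequality, $\|\mu+d\|_D\le q_\alpha$. Hence $\|\mu\|_D\le\tau$, which contradicts (\ref{eq:key2}). \finproof

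\subsection{Proof of Proposition \ref{prop:convex}}\label{s:convex}

Since $\E[G(\xi)]\le1$, Markov's inequality gives the level. Suppose that $A=\{G(\mu+\xi)\le1/\alpha\}$ has probability at least $\beta$, and put $d_k=\E[\xi_k|A]$. Then $|d_k|\le\kappa_\beta$, so $|\mu_k+d_k|\ge U_k$ for all $k$. An even convex function is non-decreasing on $[0,+\infty[$. Together with Jensen's inequality, this gives
$$
G(U(\theta))\le G(\mu+d)\le\E[G(\mu+\xi)\,|\,A]\le1/\alpha .
$$
Hence $\theta\notin\Theta$. \finproof

\subsection{Proof of Proposition \ref{prop:lower}}\label{s:lower}

Let $\pi$ and $(c_k)$ be as in Definition \ref{def:masked}, and let $\errI(\Psi)<\alpha$. With $\mathrm{sgn}(0)=1$, define
$$
x_k(\theta)=\mathrm{sgn}(\mu_k)\,\big(U_k\vee\sqrt{c_k}\big),\qquad k\in\cN .
$$

\noindent\underline{The noise under $H_0$:} Draw $\theta$ from $\pi$, and an independent uniform sign $\eta$. Independently of both, let $\xi=\eta\,x(\theta)$ with probability $\alpha$, and $\xi=\eta\,(\sqrt{c_k})_{k\in\cN}$ otherwise. Each $\xi_k$ is symmetric, and (\ref{eq:m1})--(\ref{eq:m2}) say that $\E[\xi_k^2]=1$ and $\E|\xi_k|^p\le\cC$. So $\xi\in\Xi$. If $\Psi$ were equal to $1$ at all the points $\pm\eps x(\theta)$, $\theta\in\Theta$, we would have $\Pr_{0,\xi}(\Psi=1)\ge\alpha$. We can therefore fix $\theta\in\Theta$ and $\eta\in\{-1,1\}$ such that
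$$
\Psi(\eps\eta\,x(\theta))=0 .
$$

\noindent\underline{The noise under $H_1$:} Let $d=\eta\,(x(\theta)-\mu(\theta))$. For every $k$,
$$
-1\le|\mu_k|-\big(U_k\vee\sqrt{c_k}\big)\le\kappa_\beta .
$$
Since $\beta\le1/2$, we have $\kappa_\beta\ge1$, and so $|d_k|\le\kappa_\beta$. Let $\xi'_k=X_{d_k}$ be given by Lemma \ref{lem:scalar}(ii) with $u=\beta$, all these variables being defined on the same space $[0,1]$. Then $\xi'\in\Xi$, and $\xi'=d$ with probability at least $\beta$. On this event, the signal $\eta\theta\in\Theta$ produces the observation $y=\eps\eta\,x(\theta)$. Hence $\Pr_{\eta\theta,\xi'}(\Psi=0)\ge\beta$. \finproof

\subsection{Proof of Theorem \ref{thm:main}}\label{s:main}

\noindent\underline{The two expressions agree:} Let $\delta>0$. By (\ref{eq:key}), every $\theta\in\cE_a$ with $\sup_kb_k|\theta_k|\le\delta$ satisfies $\|\theta\|^2\le\cR(\delta)$. We exhibit such a sequence $\theta^\star=\theta^\star(\delta)$ for which equality holds.

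Suppose first that $\delta^2\sum_{k\in\cN}a_k^2b_k^{-2}>1$. Let $D\ge0$ be the largest integer such that $\delta^2\sum_{k=1}^Da_k^2b_k^{-2}\le1$. Take $\theta_k^\star=\delta/b_k$ for $k\le D$ and $\theta_k^\star=0$ for $k>D+1$. Choose $\theta_{D+1}^\star\in[0,\delta/b_{D+1}]$ so that $\sum_ka_k^2(\theta_k^\star)^2=1$. Then
$$
\|\theta^\star\|^2=\delta^2\sum_{k=1}^Db_k^{-2}+a_{D+1}^{-2}\Big(1-\delta^2\sum_{k=1}^Da_k^2b_k^{-2}\Big)=a_{D+1}^{-2}+\delta^2V_D\ge\cR(\delta).
$$
In particular, this $D$ attains the infimum in (\ref{eq:R}).

In the remaining case, take $\theta_k^\star=\delta/b_k$ for all $k$. Then $\cR(\delta)\le a_{D+1}^{-2}+\delta^2V_D\le a_{D+1}^{-2}+\|\theta^\star\|^2$ for every $D$. We conclude by taking $D=n$, or by letting $D\to+\infty$.

\medskip\noindent\underline{Upper bound:} Proposition \ref{prop:upper} gives $\tilde r_\eps^2\le\cR(\tau\eps)$ for all $\alpha,\beta\in\,]0,1[$.

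\medskip\noindent\underline{Lower bound:} Let $\theta^\star=\theta^\star(\tau\eps)$ and $\lambda\in\,]0,1[$. By Lemma \ref{lem:scalar}(iii), there are $\alpha'\in\,]\alpha,1[$ and $\beta'\in\,]\beta,\beta_0[$ such that $q_{\alpha'}+\kappa_{\beta'}\ge\lambda\tau$. We claim that the Dirac mass at $\lambda\theta^\star$ is $(\alpha',\beta')$-masked. Indeed, $U_k=(|\mu_k(\lambda\theta^\star)|-\kappa_{\beta'})_+\le q_{\alpha'}$. Set
$$
v_k=U_k^2\vee1\in[1,q_{\alpha'}^2],\qquad c_k=\frac{1-\alpha'v_k}{1-\alpha'}\in[0,1].
$$
If $U_k\le1$, then $v_k=c_k=1$. So $U_k^2\vee c_k=v_k$ in all cases. Hence (\ref{eq:m1}) holds, and the left-hand side of (\ref{eq:m2}) is $F_{\alpha'}(v_k)\le\cC$.

By Proposition \ref{prop:lower}, every $\alpha$-level test $\Psi$ satisfies $\errII(\Psi,\Theta_a(\lambda\|\theta^\star\|))\ge\beta'>\beta$. The sets $\Theta_a(r)$ decrease with $r$, so $\tilde r_\eps^2\ge\lambda^2\cR(\tau\eps)$. Letting $\lambda\to1$ completes the proof. \finproof

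\medskip\noindent\underline{Derivation of Table \ref{tab:rates}:} With $\delta=\tau\eps$ and $D$ as above, $\cR(\delta)$ lies between $\delta^2\sum_{k\le D}b_k^{-2}$ and $\delta^2\sum_{k\le D+1}b_k^{-2}$. In the first row, this gives $\cR(\delta)=(1+o(1))\delta^2D^m/m$, where $\delta^2D^{2s+m}\to2s+m$ in the first column and $D/L\to1/s$ in the second. In the last entry, $D=L/(s+t)+O(1)$. In the remaining entry, $D/L\to1/t$ and $\cR(\delta)\ge(D+1)^{-2s}$. The matching upper bound follows by using the bandwidth $\lfloor\lambda L/t\rfloor$ in (\ref{eq:R}), with $\lambda<1$ arbitrarily close to $1$.

\subsection{Proof of Theorem \ref{thm:general}}\label{s:general}

Proposition \ref{prop:lower} shows that (a) implies (b). Suppose that (c) holds. By the compactness of $\Theta$ and the continuity of $u\mapsto\kappa_u$, it still holds for some $\alpha'<\alpha$ and $\beta'<\beta$. Proposition \ref{prop:convex} then gives (a). It remains to prove that (b) implies (c).

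We first show that $\pi$ is $(\alpha,\beta)$-masked whenever
\begin{equation}\label{eq:dual}
\alpha\,\E_\pi[g(U_k)]\le1\qquad\text{for all }k\in\cN,\ g\in\cG .
\end{equation}
Fix $k$. The choice $g(x)=x^2$ gives $\alpha\E_\pi[U_k^2]\le1$, so (\ref{eq:m1}) has a solution $c=c_k$. If $\cC=+\infty$, then (\ref{eq:m2}) is void. Otherwise, let $W$ equal $U_k^2\vee c$ with probability $\alpha$, and $c$ with probability $1-\alpha$. Then $\E[W]=1$, and (\ref{eq:dual}) for the function $g^{(c)}$ of (\ref{eq:gc}) gives
$$
\E[W^{p/2}]-1+B_c(1)=\E[B_c(W)]=\alpha\,\E_\pi[B_c(U_k^2\vee c)]\le\cC-1+B_c(1).
$$
This is (\ref{eq:m2}).

Now assume (b). The probability measures on $\Theta$ form a weakly compact set. Each inequality in (\ref{eq:dual}) defines a closed subset of it, because $\theta\mapsto g(U_k)$ is continuous. These subsets have empty intersection. So finitely many of them, indexed by $(k_j,g_j)$, $1\le j\le J$, already have empty intersection. This means that the compact convex set
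$$
\big\{(\E_\pi[g_j(U_{k_j})])_{j\le J}:\ \pi\text{ a probability measure on }\Theta\big\}\subset\mathbb R^J
$$
does not meet the closed convex set $]-\infty,1/\alpha]^J$. Some linear form $\sum_j\lambda_jx_j$ therefore has a minimum over the first set which exceeds its supremum over the second. This supremum is finite, so all $\lambda_j\ge0$. After normalizing to $\sum_j\lambda_j=1$, it equals $1/\alpha$. Taking Dirac masses for $\pi$ gives (c). \finproof

\subsection{Proof of Proposition \ref{prop:rand}}\label{s:rand}

\noindent\underline{Lower bound:} Let $\phi(y)\in[0,1]$ be a randomized test with error probabilities at most $\alpha$ and $\beta$. By Markov's inequality, the test $\mathbf 1_{\{\phi>\lambda\}}$ has error probabilities at most $\alpha/\lambda$ and $\beta/(1-\lambda)$. It suffices to apply Theorem \ref{thm:main} at the maximizing $\lambda$.

\medskip\noindent\underline{Upper bound:} Fix $\tau'>\tau_R$. By Lemma \ref{lem:scalar}(iii), the planar sets
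\begin{align*}
S_0&=\{(T,\lambda):\ \lambda\ge\alpha,\ T\le q_{\alpha/\lambda}^2\},\\
S_1&=\{(T,\lambda):\ \lambda\le1-\beta,\ T\ge(\tau'-\kappa_{\beta/(1-\lambda)})_+^2\}
\end{align*}
are convex. They are disjoint by the definition of $\tau_R$, so a line separates them. The set $S_0$ is stable under decreasing $T$ and under increasing $\lambda$, and $T$ takes all real values on it. The line is thus the graph of a non-decreasing affine function $\lambda=f(T)$, with $S_0$ above it. In other words, for all $u\in\,]0,1]$,
$$
f(q_u^2)\le\alpha/u,\qquad f\big((\tau'-\kappa_u)_+^2\big)\ge1-\beta/u .
$$
Let $V_D>0$, the case $V_D=0$ being trivial. Put $T=\|z\|_D^2$ and $\phi=f(T)_+\wedge1$. Below we assume that $u>0$, since otherwise the error probability is zero.

Under $H_0$, let $A=\{f(T)>0\}$ and $u=\Pr(A)$. Lemma \ref{lem:scalar}(i) gives
$$
\E[\phi]\le u\,f(\E[T|A])\le u\,f(q_u^2)\le\alpha .
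$$
If $\|\mu\|_D\ge\tau'$, let $A=\{f(T)<1\}$ and $u=\Pr(A)$. Then $\E[T|A]\ge\|\mu+\E[\xi|A]\|_D^2\ge(\tau'-\kappa_u)_+^2$, and so
$$
\E[1-\phi]\le u\,\big(1-f(\E[T|A])\big)\le\beta .
$$
By (\ref{eq:key2}), $\tilde r_{\eps,R}^2\le a_{D+1}^{-2}+(\tau'\eps)^2V_D$. Let $\tau'\to\tau_R$ and take the infimum over $D$. \finproof

\subsection{Proof of Proposition \ref{prop:gauss}}\label{s:gauss}

\noindent\underline{Lower bound:} We use a one-factor Gaussian noise, as in \cite{MS}, with loadings proportional to the signal. Let $\theta^\star=\theta^\star(\tau_G\eps)$ be as in Section \ref{s:main}, and let $d_k=\mu_k(\theta^\star)/\tau_G\in[0,1]$. Put $\xi_k=d_kZ+(1-d_k^2)^{1/2}Z_k$, where $Z,Z_1,Z_2,\dots$ are independent standard Gaussian variables. For $\lambda\in\,]0,1[$ and $j\in\{-1,0,1\}$, the signal $j\lambda\theta^\star$ gives
$$
z_k=d_k\,(j\lambda\tau_G+Z)+(1-d_k^2)^{1/2}Z_k .
$$
Any test is thus a randomized test based on the single variable $Y=j\lambda\tau_G+Z$. By the Neyman--Pearson lemma, the most powerful $\alpha$-level test of $j=0$ against the uniform mixture of $j=\pm1$ rejects when $|Y|>\zeta$. Its type II error probability is $\Pr(|\lambda\tau_G+Z|\le\zeta)>\beta$. Hence $\tilde r_{\eps,G}\ge\lambda\|\theta^\star\|$, and we let $\lambda\to1$.

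\medskip\noindent\underline{Upper bound:} We use the following theorem of Sz\'ekely and Bakirov \cite{SB}. If $Q$ is a positive semidefinite quadratic form in centred jointly Gaussian variables and $\E[Q]=1$, then $\Pr(Q>x)\le\Pr(Z^2>x)$ for all $x\ge1.54$. As $\alpha\le0.2$, we have $\zeta\ge1.28$ and $\zeta^2>1.54$. So the test $\mathbf 1_{\{\|z\|_D>\zeta\}}$ has level $\alpha$.

Let $\|\mu\|_D\ge\tau_G$, and let $\langle\cdot,\cdot\rangle_D$ be the bilinear form associated with $\|\cdot\|_D$. The variable $N=\langle\mu,\xi\rangle_D/\|\mu\|_D$ is centred Gaussian, with variance $\sigma^2\le\E\|\xi\|_D^2=1$. By the Cauchy--Schwarz inequality, $\|z\|_D\ge\big|\|\mu\|_D+N\big|$. The type II error probability is therefore at most
$$
P(\sigma):=\Pr(|\tau_G+\sigma Z|\le\zeta).
$$
We check that $P(\sigma)\le P(1)=\beta$. First,
$$
\Pr(|\zeta+0.2+Z|\le\zeta)\ge\Pr(-2.76\le Z\le-0.2)>0.4\ge\beta,
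$$
so $\tau_G\ge\zeta+0.2$, and $P(0)=0$. Next, differentiation shows that $P'(\sigma)$ has the sign of
$$
e^{2\tau_G\zeta/\sigma^2}-\frac{\tau_G+\zeta}{\tau_G-\zeta}.
$$
For $\sigma\le1$, this is at least $e^{2\zeta^2}-(1+10\zeta)$, which is positive for $\zeta\ge1.28$. We conclude with (\ref{eq:key2}). \finproof

\subsection{Proof of Theorem \ref{thm:adapt}}\label{s:adapt}

All the terms $o(\cdot)$ and $O(\cdot)$ below refer to $\eps\to0$, and are uniform in $s$, $k$ and $\theta$. Define $\tau_s$ and the real number $D_s$ by
\begin{equation}\label{eq:Ds}
\tau_s=\rho(s)L^{1/p},\qquad \tau_s^2\eps^2D_s^{2s+m}=2s+m .
\end{equation}
Then
\begin{equation}\label{eq:Ds2}
R_s(\tau_s\eps)=\frac{2s+m}{m}\,D_s^{-2s},\qquad \ln D_s=\gamma_s\Big(L-\frac{\ln L}p+\ln\frac{\sqrt{2s+m}}{\rho(s)}\Big).
\end{equation}
Note also that $0<\gamma_s<2$, $d\gamma_s/ds=-\gamma_s^2$ and $\theta_k^2=\eps^2k^{m-1}\mu_k^2$. The Riemann sums used below converge uniformly in $s$, since their integrands are continuous in $(s,x)$ on $[s_0,s_1]\times[0,1]$.

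\medskip\noindent\underline{Proof of (i):} Since $I(\rho)<\alpha$, there is a continuous function $h>0$ on $[0,2]$ such that
$$
h(\gamma_s)=\frac{H(s)}{\rho(s)^p}\quad(s_0\le s\le s_1),\qquad \vartheta:=\frac{\cC-1}{\alpha}\int_0^2h<1 .
$$
For $1\le k\le\eps^{-2}$, let $\lambda_k=h(L^{-1}\ln k)/(kN_\eps)$, where $N_\eps$ makes these weights sum to one. Then $N_\eps=(1+o(1))L\int_0^2h$. We take $\Psi_\eps=\Psi_{\alpha,G}$ with
$$
G(x)=\sum_{k\le\eps^{-2}}\lambda_k\,g^{(1)}(x_k).
$$
This test does not depend on $\beta$. By Proposition \ref{prop:convex}, it suffices to show that, for each fixed $\beta\in\,]0,1[$ and all small $\eps$, we have $G(U(\theta))>1/\alpha$ on $\Theta_\eps(\rho)$.

Let $\theta\in\cE_s$ with $\|\theta\|^2\ge R_s(\tau_s\eps)$. Arguing as for (\ref{eq:key}) and using (\ref{eq:Ds2}),
$$
\sum_k\big(1-(k/D_s)^{2s}\big)_+\theta_k^2\ge\|\theta\|^2-D_s^{-2s}\ge\frac{2s}{m}\,D_s^{-2s}.
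$$
By (\ref{eq:Ds}), this can be rewritten as
\begin{equation}\label{eq:energy}
\sum_{k\le D_s}\psi_s(k/D_s)\,\frac{\mu_k^2}{k}\ge\tau_s^2 .
\end{equation}
Suppose that $G(U(\theta))\le1/\alpha$. We have $(\cC-1)g^{(1)}(x)/|x|^p\to1$ as $|x|\to+\infty$. So, for each $\nu>0$, there is a constant $K_\nu$ such that
$$
|x|^p\le(1+\nu)(\cC-1)\,g^{(1)}\big((|x|-\kappa_\beta)_+\big)+K_\nu\qquad\text{for all }x\in\mathbb R .
$$
For small $\eps$ we have $D_s\le\eps^{-2}$. Hence, for every set $W$ of integers in $[1,D_s]$,
\begin{equation}\label{eq:W}
\sum_{k\in W}\lambda_k|\mu_k|^p\le(1+\nu)\frac{\cC-1}{\alpha}+K_\nu\sum_{k\in W}\lambda_k .
\end{equation}
Let $W_0=\{k:\ k<D_se^{-\sqrt L}\}$ and $W_1=\{k:\ D_se^{-\sqrt L}\le k\le D_s\}$. Since $h$ is bounded away from zero, (\ref{eq:W}) gives
$$
\sum_{k\in W_0}\frac{|\mu_k|^p}{k}=O(L)=O(\tau_s^p).
$$
On $W_1$ we have $L^{-1}\ln k=\gamma_s+o(1)$. Therefore $\lambda_k=(1+o(1))h(\gamma_s)/(kL\int_0^2h)$ on this set, and $\sum_{k\in W_1}\lambda_k=O(L^{-1/2})$. As $\nu$ is arbitrary, (\ref{eq:W}) gives
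$$
\sum_{k\in W_1}\frac{|\mu_k|^p}{k}\le(\vartheta+o(1))\frac{L}{h(\gamma_s)}=(\vartheta+o(1))\frac{\tau_s^p}{H(s)} .
$$
On the other hand, the bound $\psi_s(x)=O(x^m)$ and a Riemann sum give
$$
\sum_{k\in W_0}\frac{\psi_s(k/D_s)^\ell}{k}=o(1),\qquad\Big(\sum_{k\in W_1}\frac{\psi_s(k/D_s)^\ell}{k}\Big)^{1/\ell}=H(s)^{2/p}+o(1).
$$
Apply H\"older's inequality, with the conjugate exponents $\ell$ and $p/2$, on $W_0$ and on $W_1$. The left-hand side of (\ref{eq:energy}) is then at most $(\vartheta^{2/p}+o(1))\tau_s^2$. Since $\vartheta<1$, this is a contradiction for small $\eps$.

\medskip\noindent\underline{Proof of (ii):} Choose a continuously differentiable function $\bar\rho>\rho$ such that $\bar I:=I(\bar\rho)>\alpha$. From now on, $\tau_s$ and $D_s$ are defined by (\ref{eq:Ds}) with $\bar\rho$ in place of $\rho$. Let
$$
\varphi_s=\frac{\psi_s^{\ell-1}}{\int_0^1\psi_s^\ell\,dx/x},\qquad A_0=\int_0^1x^m\varphi_s(x)\frac{dx}x,\qquad A_1=\int_0^1x^{2s+m}\varphi_s(x)\frac{dx}x .
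$$
Since $(\ell-1)p/2=\ell$, we have
\begin{equation}\label{eq:norm}
H(s)\int_0^1\varphi_s(x)^{p/2}\,\frac{dx}x=1 .
\end{equation}
The identity $\int_0^1\psi_s\varphi_s\,dx/x=1$ reads $A_0-A_1=2s/\{m(2s+m)\}$. The identity $\int_0^1(\psi_s^\ell)'\,dx=0$ reads $mA_0=(2s+m)A_1$. Hence $A_0=1/m$ and $A_1=1/(2s+m)$.

Define a non-negative signal $\theta^s$ by
$$
\mu_k(\theta^s)^2=e_s\,\tau_s^2\,\varphi_s(k/D_s),
$$
where $e_s>0$ is chosen so that $\sum_kk^{2s}(\theta_k^s)^2=1$. This sum equals $e_s\tau_s^2\eps^2D_s^{2s+m}(A_1+o(1))$, so $e_s=1+o(1)$. Similarly,
$$
\|\theta^s\|^2=e_s\tau_s^2\eps^2D_s^m\,(A_0+o(1))=(1+o(1))\,R_s(\tau_s\eps).
$$
As $\min(\bar\rho/\rho)>1$, all the $\theta^s$ belong to the symmetric set $\Theta_\eps(\rho)$ for small $\eps$.

Let $\pi$ be the law of $\theta^s$ when $s$ has the density $(\cC-1)\gamma_s^2H(s)\bar\rho(s)^{-p}/\bar I$ on $[s_0,s_1]$. Since $\bar\rho(s)^{-p}=L\tau_s^{-p}$, we have, for $j\in\{2,p\}$,
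\begin{equation}\label{eq:mom}
\E_\pi|\mu_k|^j=(1+o(1))\,\frac{\cC-1}{\bar I}\int_{s_0}^{s_1}\tau_s^{j-p}\,H(s)\,\varphi_s(k/D_s)^{j/2}\,L\gamma_s^2\,ds .
\end{equation}
By (\ref{eq:Ds2}), $\frac{d}{ds}\ln D_s=-L\gamma_s^2+O(\ln L)$. For each $k$, the map $s\mapsto x=k/D_s$ is thus increasing, and
$$
L\gamma_s^2\,ds=(1+o(1))\,\frac{dx}{x}.
$$
Moreover, $\varphi_s$ vanishes for $x\ge1$, and $\varphi_s(x)\le Kx^{m(\ell-1)}$ for a constant $K$. For $j=2$, it follows that
\begin{equation}\label{eq:mom2}
\sup_k\E_\pi[\mu_k^2]=O(L^{2/p-1})=o(1).
\end{equation}
For $j=p$, fix $\nu\in\,]0,1[$. The values $x<\nu$ contribute $O(\nu^{m\ell})$ to the integral in (\ref{eq:mom}). The values $x\in[\nu,1]$ correspond to a possibly empty interval of values of $s$, of length $O(L^{-1}\ln\nu^{-1})$. On this interval, by uniform continuity, we may replace $s$ in $H(s)\varphi_s(x)^{p/2}$ by one fixed value, with an error $o(1)$. By (\ref{eq:norm}), these values of $x$ then contribute at most $1+o(1)$. As $\nu$ is arbitrary,
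\begin{equation}\label{eq:momp}
\sup_k\E_\pi|\mu_k|^p\le\frac{\cC-1}{\bar I}+o(1).
\end{equation}

Finally, fix $\alpha'$ with $\alpha<\alpha'<\bar I\wedge1$. We check that $\pi$ is $(\alpha',\beta_0)$-masked for small $\eps$. Since $U_k\le|\mu_k|$, (\ref{eq:mom2}) shows that (\ref{eq:m1}) has a solution $c_k\in[0,1]$ for every $k$. Since $(U_k^2\vee c_k)^{p/2}\le|\mu_k|^p+1$, the left-hand side of (\ref{eq:m2}) is at most $1+\alpha'\E_\pi|\mu_k|^p$. By (\ref{eq:momp}), this is at most $\cC$. Every $\alpha$-level test has $\errI(\Psi)<\alpha'$, so Proposition \ref{prop:lower} gives $\errII(\Psi,\Theta_\eps(\rho))\ge\beta_0$. \finproof

\begin{thebibliography}{99}

\bibitem{Baraud}
Y.~Baraud.
\newblock Non-asymptotic minimax rates of testing in signal detection.
\newblock {\em Bernoulli}, 8(5):577--606, 2002.

\bibitem{Cavalier}
L.~Cavalier.
\newblock Inverse problems in statistics.
\newblock In {\em Inverse Problems and High-Dimensional Estimation}, pages 3--96. Springer, Heidelberg, 2011.

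\bibitem{DLM}
D.L. Donoho, R.C. Liu, and B.~MacGibbon.
\newblock Minimax risk over hyperrectangles, and implications.
\newblock {\em Annals of Statistics}, 18(3):1416--1437, 1990.

\bibitem{Ermakov}
M.S. Ermakov.
\newblock Minimax detection of a signal in a {G}aussian white noise.
\newblock {\em Theory of Probability and its Applications}, 35(4):667--679, 1990.

\bibitem{ISS}
Yu.I. Ingster, T.~Sapatinas, and I.A. Suslina.
\newblock Minimax signal detection in ill-posed inverse problems.
\newblock {\em Annals of Statistics}, 40:1524--1549, 2012.

\bibitem{IS}
Yu.I. Ingster and I.A. Suslina.
\newblock {\em Nonparametric Goodness-of-Fit Testing Under Gaussian Models}.
\newblock Springer, New York, 2003.

\bibitem{Kim}
I.~Kim.
\newblock High-confidence minimax testing with prescribed errors.
\newblock arXiv:2606.31593, 2026.

\bibitem{KG}
S.~Kotekal and C.~Gao.
\newblock Minimax rates for sparse signal detection under correlation.
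\newblock arXiv:2110.12966, 2021.

\bibitem{LLM}
B.~Laurent, J.-M. Loubes, and C.~Marteau.
\newblock Non asymptotic minimax rates of testing in signal detection with heterogeneous variances.
\newblock {\em Electronic Journal of Statistics}, 6:91--122, 2012.

\bibitem{MS}
C.~Marteau and T.~Sapatinas.
\newblock Minimax signal detection under weak noise assumptions.
\newblock arXiv:1611.09008, 2016.

\bibitem{SJ}
S.~Schluttenhofer and J.~Johannes.
\newblock Adaptive minimax testing in inverse {G}aussian sequence space models.
\newblock arXiv:2002.07623, 2020.

\bibitem{Spokoiny}
V.G. Spokoiny.
\newblock Adaptive hypothesis testing using wavelets.
\newblock {\em Annals of Statistics}, 24(6):2477--2498, 1996.

\bibitem{SB}
G.J. Sz\'ekely and N.K. Bakirov.
\newblock Extremal probabilities for {G}aussian quadratic forms.
\newblock {\em Probability Theory and Related Fields}, 126:184--202, 2003.

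\bibitem{VWW}
V.~Vovk, B.~Wang, and R.~Wang.
\newblock Admissible ways of merging p-values under arbitrary dependence.
\newblock {\em Annals of Statistics}, 50(1):351--375, 2022.

\bibitem{VW}
V.~Vovk and R.~Wang.
\newblock E-values: calibration, combination and applications.
\newblock {\em Annals of Statistics}, 49(3):1736--1754, 2021.

\bibitem{WYT}
Y.~Wang, P.~Yang, and A.B. Tsybakov.
\newblock Minimax estimation of functionals in sparse vector model with correlated observations.
\newblock arXiv:2407.14778, 2024.

\bibitem{Zelen}
M.~Zelen.
\newblock Bounds on a distribution function that are functions of moments to order four.
\newblock {\em Journal of Research of the National Bureau of Standards}, 53:377--381, 1954.

\end{thebibliography}

\end{document}
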